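# THE WORST-CASE COST OF UNPRECONDITIONED GMRES IN A TRUNCATED NEWTON-TYPE ALGORITHM FOR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Ni, Ling, Qi, and Teo for large-scale semi-infinite programming computes its Newton directions by unpreconditioned restarted GMRES. We determine, up to absolute constants, the worst-case number of GMRES steps in exact arithmetic for the Jacobian at a regular solution with multipliers of order one. Let the index set have dimension $m$, let there be $p$ attainers, and let the Jacobian have condition number at most $\kappa$, where $\kappa$ exceeds an absolute constant. Over all numbers of decision variables and all right-hand sides, the number of steps needed to halve the residual is of order
$$\min\{\kappa^{1/2}m^{1/2}p^{3/4},\ \kappa p^{1/2},\ \kappa^2\}.$$
The least restart length that guarantees convergence has the same order. We also find the exact order for every tolerance. Changing the sign of one block of equations lowers the order above to $\min\{(\kappa mp)^{1/2},\kappa\}$. An explicit strongly convex problem with 18 variables and condition number below 48 has a right-hand side on which GMRES(20) makes no progress.

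**Key words.** semi-infinite programming, Karush–Kuhn–Tucker system, truncated Newton method, GMRES, lower bound

**AMS subject classifications.** 90C34, 90C06, 65F10, 65K05

## 1. Introduction.

This paper concerns the linear systems that arise in solving the semi-infinite programming (SIP) problem
$$\min\{f(x):\ x\in\mathbb R^n,\ g(x,v)\le 0\ \text{ for all } v\in\Omega\},\tag{1.1}$$
where $f$ and $g$ are of class $C^2$ and $\Omega=[a,b]\subset\mathbb R^m$ is a box with nonempty interior. See [11] for background.

The KKT conditions of (1.1) involve $p$ active indices, called attainers. Qi, Ling, Tong, and Zhou [14] wrote these conditions as a constrained system of equations and solved it by a smoothing Newton method. Ni, Ling, Qi, and Teo [13] adapted the method to large $n$ by solving each Newton system approximately with restarted GMRES [16]. Their reported runs use restart length 10 or 20 and no preconditioner. Their analysis concerns the outer iteration and assumes that the inner iteration reaches the required accuracy. It leaves open whether the inner cost can be bounded independently of $n$, and which restart length is needed.

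We answer both questions at solutions that are regular in the sense of section 2. Let the multipliers lie in $[1/2,2]$, and let the Jacobian have condition number at most $\kappa$, with $\kappa$ above an absolute constant. Put $\ell=\log(\mathrm e/\epsilon)$. Over all $n$ and all right-hand sides, the worst-case number of unrestarted GMRES steps needed for relative residual $\epsilon\in(0,1)$ is within absolute constant factors of
$$\min\Big\{\kappa^2\ell,\ \ \kappa\sqrt{\ell(p+\ell)},\ \ \sqrt{\kappa(mp+\ell)}\,\big(\ell(p+\ell)\big)^{1/4}\Big\}.\tag{1.2}$$
The lower bound is attained with $f$ a strongly convex quadratic and $g$ a polynomial that is affine in $x$. With $\ell=1$, (1.2) is also the order of the least restart length that always gives convergence.

Conditioning alone gives no dimension-free bound for GMRES [12]. Dereziński, Epperly, and Meyer [6] extended this fact to all transpose-free algorithms, and showed that order $\kappa\log(1/\epsilon)$ is optimal for general matrices when transposes are allowed. Eigenvalues alone give no such bound either [10]. For nonsymmetric saddle point matrices, Chen and Greif [5] obtain dimension-free convergence when the skew-symmetric part is smaller than the least singular value. Our matrices need not satisfy this condition.

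The closest work we know is that of Chen, Epperly, Mahoney, Meyer, and Urschel [4] on diagonalizable matrices whose spectrum misses a sector of angle $\theta$. They show that the Green function governing convergence is of order $\theta^2\kappa^{-\pi/\theta}$ at the origin. The exponent in the first term of (1.2) corresponds to $\theta=\pi/2$ in their formula. We show that the SIP Jacobian has such a gap and can attain this exponent. Our bounds require neither diagonalizability nor an eigenvector condition number, and they give the sharp dependence on $m$ and $p$, which the gap does not determine. We also use three established ideas: potential theory for matrix iterations [7], the removal of outlying eigenvalues by polynomial factors [1], and the negation of a constraint block, with the associated indefinite inner product [2, 3].

Section 2 describes the Newton system. Section 3 proves the upper bound, section 4 gives the lower bound and an explicit example, and section 5 contains some comments.

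Norms are Euclidean or spectral, and $\operatorname{cond}(Q)=\|Q\|\|Q^{-1}\|$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The set $\mathcal P_k$ consists of the real polynomials $q$ of degree at most $k$ with $q(0)=1$. The Chebyshev polynomial of degree $j$ is $T_j$.

## 2. The truncated Newton system.

We begin with the formulation in [13]. For $V=(v^1,\dots,v^p)$, let
$$L(x,u,V)=f(x)+\sum_{j=1}^p u_jg(x,v^j),\qquad \mathbf g(x,V)=(g(x,v^j))_{j=1}^p,$$
$$G(t,x)=\frac12\int_\Omega\Big(g(x,v)+\sqrt{g(x,v)^2+4t^2}\Big)dv.$$
Put $\hat v^j=v^j+\nabla_vg(x,v^j)$, and let $\bar\phi(t,x,V)$ have the components
$$v_i^j-\frac12\Big(a_i+b_i+\sqrt{(a_i-\hat v_i^j)^2+4t^2}-\sqrt{(b_i-\hat v_i^j)^2+4t^2}\Big).$$
With $w=(t,x,u,V,y)$, the system to be solved is
$$\Phi(w):=(t,\ \nabla_xL,\ \mathbf g,\ \bar\phi,\ G+y)=0,\qquad u\ge0,\quad y\ge0.\tag{2.1}$$
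Step 2.2 of Algorithm 2.1 in [13] applies GMRES($\tilde m$), that is, GMRES restarted every $\tilde m$ steps, to
$$\Phi'(w)\Delta w=-\Phi(w)+\beta\bar t\,e_t.\tag{2.2}$$
Here $e_t$ is the unit vector of the coordinate $t$, $0\le\beta<1$, and $\bar t>0$ is the initial value of $t$. Throughout, GMRES starts from zero and works in exact arithmetic.

Call the coordinate $v_i^j$ *free* if $a_i<\hat v^j_i<b_i$. We call a solution $w^*$ of (2.1) *regular* if its multipliers are positive, the zero set of $g(x^*,\cdot)$ in $\Omega$ has measure zero, and the following conditions from [13, Theorem 3.6] hold.

(A2) The matrix $B$ with columns $\nabla_xg(x^*,v^j)$ has rank $p$.

(A3) The Hessian $A=\nabla_x^2L$ is positive definite, and so is the restriction of each $-\nabla_v^2g(x^*,v^j)$ to the free coordinates.

(A4) No $\hat v_i^j$ equals $a_i$ or $b_i$.

**LEMMA 2.1.** *At a regular solution, $\Phi$ has a derivative $Q$, and $\Phi'(w)\to Q$ as $w\to w^*$ with $t\neq0$. After a simultaneous permutation of rows and columns,*
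$$Q=\begin{bmatrix}M&X\\0&I\end{bmatrix},\qquad M=\begin{bmatrix}A&B&DU\\B^T&0&0\\-D^T&0&C\end{bmatrix}.\tag{2.3}$$
*Here $D$ has at most $mp$ columns, $C$ is symmetric positive definite, and $U$ is a diagonal matrix of multipliers that commutes with $C$.*

*Proof.* The last equation of (2.1) gives $g(x^*,\cdot)\le0$, so $g(x^*,\cdot)<0$ almost everywhere. By dominated convergence, $\nabla G(t,x)\to0$. By (A4), $\bar\phi$ is $C^1$ near $w^*$, and it is even in $t$. At $t=0$ its components are $-\partial g/\partial v_i$ for free coordinates, and $v_i^j-a_i$ or $v_i^j-b_i$ for the others. In particular, $\partial g/\partial v_i$ vanishes at $w^*$ for free coordinates.

Order the variables as $x$, $u$, the free coordinates, and the rest. Differentiation gives the limit (2.3), where $D$ contains the mixed second derivatives, $C$ is the direct sum of the restrictions in (A3), and $U$ equals $u_jI$ on the $j$th block. Since $\Phi$ is continuous, this limit is its derivative at $w^*$. ∎

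Replacing $\mathbf g$ by $-\mathbf g$ in (2.1) gives a Jacobian that we denote by $Q^-$. The change does not affect the merit function of [13], the exact Newton direction, or the singular values of the Jacobian.

After $k$ steps with right-hand side $r$, the GMRES residual has norm $\min_{q\in\mathcal P_k}\|q(Q)r\|$. Let $k_\epsilon(Q)$ be the least $k$ for which this is at most $\epsilon\|r\|$ for every real $r$.

For $\kappa,\ell\ge1$ and integers $N\ge1$, $0\le p\le N$, define $1\le s_1\le s_2$ by
$$\ell s_1^2=p+\ell,\qquad \ell s_1s_2=N+\ell.\tag{2.4}$$
Put $\bar s_i=\min\{s_i,\kappa\}$ and
$$K(\kappa,\ell,p,N)=\ell\,\bar s_1\sqrt{\kappa\bar s_2}.$$
This is (1.2) with $N$ in place of $mp$. Multiplying $\kappa$ by $\tau\ge1$ multiplies $K$ by at most $\tau^2$, and multiplying $\ell$ by $\tau$ multiplies $K$ by at most $\tau$. Note that
$$K(\kappa,\ell,0,N)=\min\{\kappa\ell,\sqrt{\kappa\ell(N+\ell)}\}.$$

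## 3. Convergence analysis.

Until Theorem 3.5, $M$ is any real matrix of the form in (2.3) with
$$U=I,\qquad A\succeq0,\qquad C\succeq0,\qquad\|M^{-1}\|\le1,\qquad\|M\|\le\kappa.\tag{3.1}$$
We assume that $B$ has $p\le N$ columns and $D$ has $d\le2N$ columns. Either block may be empty. With $J=\operatorname{diag}(I,I,-I_d)$, the matrix $JM$ is symmetric. We first bound the resolvent independently of $\kappa$.

**LEMMA 3.1.** *In the open left half-plane, $M$ has at most $p$ distinct eigenvalues. They are real and are simple poles of the resolvent. Moreover,*
$$\|(M-z)^{-1}\|\le\frac{5(1+|z|)^3}{|\operatorname{Im}z|}\qquad(\operatorname{Re}z\le-1/4,\ z\notin\mathbb R).\tag{3.2}$$

*Proof.* Let $\zeta=-z$ be nonreal with $\operatorname{Re}\zeta>0$. Suppose $(M+\zeta)\xi=h$, where $\xi=(x,u,v)$ and $h=(h_1,h_2,h_3)$. Put $\mathcal E=x^*Ax+v^*Cv$, the star denoting conjugate transposition. Multiplying the first block equation by $x^*$ and substituting the other two gives
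$$\mathcal E+\zeta\|x\|^2+\bar\zeta(\|v\|^2-\|u\|^2)=x^*h_1-h_2^*u+h_3^*v.$$
Multiply by $\zeta$ and take imaginary parts to obtain
$$\mathcal E+2\operatorname{Re}\zeta\,\|x\|^2\le\frac{|\zeta|}{|\operatorname{Im}\zeta|}\|\xi\|\|h\|.\tag{3.3}$$

Next let $\mu=\|(u,v)\|$ and $(x_0,u_0,v_0)=M^{-1}(0,u,-v)$. This vector has norm at most $\mu$. The symmetric part of $\operatorname{diag}(I,-I,I)M$ is $\operatorname{diag}(A,0,C)$, so $x_0^*Ax_0+v_0^*Cv_0\le\mu^2$. We have $B^Tx_0=u$ and $D^Tx_0=v+Cv_0$. Multiplying the first block equation by $x_0^*$ therefore gives
$$\mu^2=x_0^*(h_1-\zeta x)-x_0^*Ax-v_0^*Cv\le\mu\big(\|h\|+|\zeta|\|x\|+\sqrt{\mathcal E}\big).$$
Hence
$$\|\xi\|\le\|h\|+(1+|\zeta|)\|x\|+\sqrt{\mathcal E}.\tag{3.4}$$

If $h=0$, then (3.3) and (3.4) give $\xi=0$, so $z$ is not an eigenvalue. If $\operatorname{Re}\zeta\ge1/4$, they give, by the Cauchy–Schwarz inequality,
$$\|\xi\|\le\|h\|+\sqrt{\omega\|\xi\|\|h\|},\qquad\omega=3(1+|\zeta|)^3/|\operatorname{Im}\zeta|.$$
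Thus $\|\xi\|\le(\omega+2)\|h\|$, which proves (3.2). Negative eigenvalues are at most $-1$, so (3.2) shows that they are simple poles.

Finally, for $\zeta>0$, elimination of $u$ and $v$ shows that $-\zeta$ is an eigenvalue exactly when
$$\Theta(\zeta)=\zeta^2I+\zeta A+\zeta D(C+\zeta)^{-1}D^T-BB^T$$
is singular. Each ordered eigenvalue of $\Theta(\zeta)$ increases strictly with $\zeta$. Only the $p$ smallest can vanish, because $\Theta(\zeta)+BB^T\succ0$. ∎

The next lemma is the standard construction of a definitizing polynomial.

**LEMMA 3.2.** *There is a real polynomial $P_1$ of degree $2d$, whose zeros are eigenvalues of $M$, with the following property. If $\varphi=P_1/\Pi^2$ for a real polynomial $\Pi$ without zeros in the spectrum, and $\psi$ is rational without poles in the spectrum, then*
$$\|\varphi(M)\psi(M)\|\le\|\varphi(M)\|\max\{|\psi(\lambda)|:\lambda\text{ a real eigenvalue of }M\}.$$
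*An empty maximum is zero.*

*Proof.* We use Pontryagin's theorem [9]: if $J$ is invertible and Hermitian with $d$ negative eigenvalues and $JM$ is Hermitian, then $M$ has a complex invariant subspace $\mathcal V$ of dimension $d$ on which $\xi^*J\xi\le0$. The form is nonnegative on the $J$-orthogonal complement of $\mathcal V$, since otherwise there would be a nonpositive subspace of dimension $d+1$.

Let $P_0$ be the characteristic polynomial of $M|_{\mathcal V}$, and let $\bar P_0$ have the conjugate coefficients. The range of $\bar P_0(M)$ is $J$-orthogonal to $\mathcal V$. Hence $P_1=P_0\bar P_0$ satisfies $JP_1(M)\succeq0$.

It follows that $H=J\varphi(M)\succeq0$ and $HM=M^TH$. So $M$ induces a self-adjoint operator on the quotient by $\ker H$, with the inner product given by $H$. Its eigenvalues are real eigenvalues of $M$. The spectral theorem gives $|\eta^*H\psi(M)\xi|\le\|H\|\max|\psi(\lambda)|$ for unit vectors $\xi,\eta$. Since $J$ is orthogonal, this is the claim. ∎

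We now encode the residual in a scalar function. Fix $k\ge1$ and a real unit vector $r$, and put
$$\varrho=\min_{q\in\mathcal P_k}\|Mq(M)r\|.$$
Suppose $\varrho>0$, and let $\hat r=Mq(M)r/\varrho$ for a minimizing $q$. Then $\hat r^TM^jr=0$ for $2\le j\le k+1$, and $\hat r^TMr=\varrho$. Define
$$R(z)=\hat r^TM^2(M-z)^{-1}r=\varrho+z\hat r^Tr+z^2\hat r^T(M-z)^{-1}r.$$
If $P$ is a polynomial of degree at most $k$, then $(P(M)-P(z))(M-z)^{-1}$ is a polynomial in $M$ of degree less than $k$. Therefore
$$P(z)R(z)=\hat r^TM^2P(M)(M-z)^{-1}r.\tag{3.5}$$

By (3.2) and $\|M^{-1}\|\le1$, there is $c_0\ge1$ such that
$$F(z)=\frac{R(z)}{c_0(1+\varrho)(1-z)^5}$$
satisfies $|F|\le1$ on
$$\Gamma=\{|z|\le\tfrac12\}\cup\{\operatorname{Re}z\le-\tfrac14,\ |\operatorname{Im}z|\ge\tfrac14\}.$$
Write $z_s=s(-1+\mathrm i)$. For $s\ge1$, let $\mathbb D_s\subset\Gamma$ be the closed disc with center $z_s$ and radius $s/2$, and set
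$$\Lambda(s)=-\log\max_{\mathbb D_s}|F|\ge0.$$
For $z\in\mathbb D_s$ and any eigenvalue $\mu$, we have $|z|\le2s$ and, by Lemma 3.1, $|z-\mu|\ge s/2$. Hence
$$|z-\mu|\ge(s+|\mu|)/7.\tag{3.6}$$

**LEMMA 3.3.** *We have $\Lambda(3\kappa)\ge k$, and*
$$\Lambda(s)\ge\frac k{11}\sqrt{s/\kappa}-c_1N\qquad(1\le s\le\kappa).$$

*Proof.* On $\mathbb D_{3\kappa}$ we have $|z|>\mathrm e\kappa$. Taking $P(\lambda)=\lambda^k$ in (3.5) gives $|R(z)|\le\kappa\mathrm e^{-k}$, and the first claim follows.

For the second, fix $z\in\mathbb D_s$ and put
$$n_0=\lceil10\sqrt{\kappa/s}\rceil\le11\sqrt{\kappa/s},\qquad h(\lambda)=\frac{1-T_{n_0}(1-2\lambda/\kappa)}{\lambda}.$$
On $[0,\kappa]$ we have $0\le h(\lambda)\le\min\{2n_0^2/\kappa,2/\lambda\}\le244/(s+\lambda)$. Since $T_{n_0}$ has its zeros in $(-1,1)$,
$$|T_{n_0}(1-2z/\kappa)|\ge T_{n_0}(1+s/\kappa)\ge\cosh10.$$
Thus $|h(z)|\ge(\cosh10-1)/(2s)$, and
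$$|h(\lambda)/h(z)|\le\mathrm e^{-1}(1+\lambda/s)^{-1}\qquad(0\le\lambda\le\kappa).\tag{3.7}$$

Let $P_2$ have a simple zero at each negative eigenvalue and no other zeros. Scale $P_1$ and $P_2$ to be products of factors $(\lambda-\mu)/(s+|\mu|)$. Each factor has modulus at most $1+|\lambda|/s$. At $\lambda=z$ its modulus is at least $1/7$, by (3.6).

Put $\theta(\lambda)=(1+\lambda/s)^2+1$ and $\varphi=P_1/\theta^{2d+2}$. The function $\varphi$ vanishes at infinity and has poles only at $z_s$ and $\bar z_s$. Hence $\varphi(M)$ is the integral of $\varphi(\zeta)(M-\zeta)^{-1}/(2\pi\mathrm i)$ over $\partial\mathbb D_s$ and its mirror image. On these circles $|\theta|\ge3/4$ and $|P_1|\le9^d$. Using (3.2), we obtain
$$\|\varphi(M)\|\le480\cdot16^ds^3.$$

Let $j=\lfloor(k-2d-p)/n_0\rfloor$, so that $j\ge\frac k{11}\sqrt{s/\kappa}-6N$. If $j<4d+p+5$, the claim follows from $\Lambda(s)\ge0$, provided $c_1\ge20$. Otherwise, take $P=P_1P_2h^j$ in (3.5) and apply Lemma 3.2 to
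$$\psi(\lambda)=\frac{\lambda^2\theta(\lambda)^{2d+2}P_2(\lambda)}{\lambda-z}\Big(\frac{h(\lambda)}{h(z)}\Big)^j.$$
This function vanishes at the negative eigenvalues. On $[0,\kappa]$, (3.7) gives
$$|\psi(\lambda)|\le4^{d+1}s\,\mathrm e^{-j}(1+\lambda/s)^{4d+p+5-j}\le4^{d+1}s\,\mathrm e^{-j}.$$
Therefore $|R(z)|\le1920\cdot64^d\,7^{2d+p}s^4\mathrm e^{-j}$. Since $|1-z|\ge s/2$, the claim follows. ∎

The next lemma carries this estimate toward the origin, first through a half-plane and then through a quadrant. We use the two-constants theorem [15] in the following form. Let a domain $\mathcal O$ contain a compact set $\mathcal K$ and a nondegenerate closed disc or segment $\mathcal I$. Then there is $\vartheta\in(0,1)$ such that every bounded analytic function $\psi$ on $\mathcal O$ satisfies
$$\max_{\mathcal K}|\psi|\le\big(\max_{\mathcal I}|\psi|\big)^\vartheta\big(\sup_{\mathcal O}|\psi|\big)^{1-\vartheta}.\tag{3.8}$$

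**LEMMA 3.4.** *For $1\le s\le s'$,*
$$\Lambda(s)\ge c_2\frac s{s'}\Lambda(s')-3p,\qquad-\log|F(0)|\ge c_2\frac{\Lambda(s)}{s^2}.$$

*Proof.* Let $\mathbb H=\{\operatorname{Re}z<-1/4\}$ and
$$\mathcal B(z)=\prod_\mu\frac{z-\mu}{z+\mu+1/2},$$
where $\mu$ runs over the distinct negative eigenvalues. Then $|\mathcal B|\le1$ on $\overline{\mathbb H}$, and (3.6) gives $|\mathcal B|\ge14^{-p}$ on $\mathbb D_s$. By Lemma 3.1, $\mathcal BF$ is analytic on $\overline{\mathbb H}$. It vanishes at infinity and is bounded by one on $\partial\mathbb H\subset\Gamma$.

The Green function of a half-plane is
$$\mathcal G(z,z')=\tfrac12\log\big(1+4\delta(z)\delta(z')/|z-z'|^2\big),$$
where $\delta$ is the distance to the boundary. For $\mathbb H$, the function $\mathcal G(\cdot,z_{s'})$ is at most $\log5$ on $\partial\mathbb D_{s'}$ and at least $cs/s'$ on $\mathbb D_s$. By the maximum principle,
$$\log|\mathcal BF|\le-\Lambda(s')\,\mathcal G(\cdot,z_{s'})/\log5\quad\text{on }\mathbb H\setminus\mathbb D_{s'}.$$
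On $\mathbb D_{s'}$ itself, $\log|F|\le-\Lambda(s')$. This proves the first inequality.

Now use the quadrant $\mathbb S=\mathbb H\cap\{\operatorname{Im}z>1/4\}$, on which $F$ is analytic. Its Green function with pole $z_s$ is at most $\log5$ on $\partial\mathbb D_s$, since $\mathbb S\subset\mathbb H$. The map $z\mapsto-(z-z_{1/4})^2$ sends $\mathbb S$ onto the upper half-plane, $\mathbb D_1$ onto a fixed compact subset, and $z_s$ to $2\mathrm i(s-1/4)^2$. So this Green function is at least $c/s^2$ on $\mathbb D_1$. The same comparison gives $\Lambda(1)\gtrsim\Lambda(s)/s^2$. Finally, (3.8) on the fixed domain $\mathbb S\cup\{|z|<1/2\}$ gives $-\log|F(0)|\gtrsim\Lambda(1)$. ∎

We can now prove the upper bound.

**THEOREM 3.5.** *Let $w^*$ be a regular solution with $\operatorname{cond}(Q)\le\kappa$ and multipliers in $[1/\chi,\chi]$. Let $0<\epsilon<1$ and $\ell=\log(\mathrm e\chi/\epsilon)$. Then, for every $n$,*
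$$k_\epsilon(Q)\lesssim K(\kappa,\ell,p,mp),\qquad k_\epsilon(Q^-)\lesssim K(\kappa,\ell,0,mp).$$

*Proof.* First assume (3.1), and let $k=\lceil\tau K(\kappa,\ell,p,N)\rceil$ for a large absolute constant $\tau$. We claim that $\varrho\le\mathrm e^{-\ell}$. If $\varrho>0$, apply Lemmas 3.3 and 3.4, noting that $p\le\ell s_1^2$ and $N\le\ell s_1s_2$.

- If $\kappa\le s_1$, then $\Lambda(3\kappa)\ge\tau\ell\kappa^2$.
- If $s_1\le\kappa\le s_2$, then $\Lambda(3\kappa)\ge\tau\ell s_1\kappa$, and so $\Lambda(s_1)\gtrsim\tau\ell s_1^2$.
- If $s_2\le\kappa$, then $\Lambda(s_2)\gtrsim\tau\ell s_1s_2$, and again $\Lambda(s_1)\gtrsim\tau\ell s_1^2$.

In each case $-\log|F(0)|\gtrsim\tau\ell$. Since $F(0)=\varrho/(c_0(1+\varrho))$, the claim follows.

Now let $M$ be the matrix of Lemma 2.1, and let $N=mp$. Put $S=\operatorname{diag}(I,I,U^{1/2})$ and $\hat M=SMS^{-1}$. Then $\hat M$ has the form in (2.3) with $U=I$. The matrix $J\hat M$ is symmetric and similar to $JM$. Comparing norms with spectral radii gives
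$$\|\hat M\|\le\|M\|\le\|Q\|,\qquad\|\hat M^{-1}\|\le\|M^{-1}\|\le\|Q^{-1}\|.$$
Thus $\gamma\hat M$ satisfies (3.1), where $\gamma=\|Q^{-1}\|\ge1$.

For a unit vector $r$, we have $(Q^{-1}-I)r=(r',0)$ with $\|r'\|\le2\gamma$. Apply the claim to $\gamma\hat M$ and $Sr'$. Since $\operatorname{cond}(S)\le\chi$, we obtain $q\in\mathcal P_k$ with
$$\|(I-Q)q(\gamma Q)r\|=\|Mq(\gamma M)r'\|\le2\chi\mathrm e^{-\ell}<\epsilon.$$
Hence $k_\epsilon(Q)\le k+1$.

The matrix $Q^-$ also has the form (2.3), with an empty $B$ block and with $D,C,U$ replaced by $[B\ D]$, $\operatorname{diag}(0,C)$, $\operatorname{diag}(I,U)$. The new $D$ has at most $2mp$ columns, so the same argument applies. ∎

*Remark.* The final inequality is strict. By Lemma 2.1 and compactness of the unit sphere, the bounds also hold for (2.2) at all $w$ near $w^*$ with $t\ne0$. When $Q$ is nonsingular, semidefiniteness in (A3) suffices for the proof.

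## 4. Lower bounds and a test problem.

We first show that Theorem 3.5 is sharp and then give a small instance with explicit constants.

### 4.1. Construction of worst-case problems.

We need two classical inequalities for a complex polynomial $q$ of degree at most $j$. The first, due to Ehlich and Zeller [8], says for $j\ge1$ that
$$\max_{[-1,1]}|q|\le\sqrt2\max\{|q(z)|:T_{2j}(z)=0\}.\tag{4.1}$$
The second says that if $|q|\le1$ on $\{z:z^i\in[0,1]\}$, where $i\in\{1,2,4\}$, then
$$|q(z)|\le\exp(2j|z|^{i/2}/i)\qquad(z\in\mathbb C).\tag{4.2}$$
This is the Bernstein–Walsh inequality [15], since the exterior Green function of that set is $i^{-1}\operatorname{arccosh}(|z^i|+|z^i-1|)\le2|z|^{i/2}/i$.

**LEMMA 4.1.** *Let $\kappa,\ell\ge1$, $N\ge1$, and $0\le p\le N$. There is a finite set $E$ consisting of points of $[1,1+\kappa]$, at most $\max\{p-1,0\}$ points of $[-\kappa,-1]$, and at most $N-1$ points $1+\mathrm i\mu$ with $0<\mu\le\kappa$, together with weights $\nu_\lambda\ne0$, real for real $\lambda$, such that*
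$$q(0)=\operatorname{Re}\sum_{\lambda\in E}\nu_\lambda q(\lambda),\qquad\sum_{\lambda\in E}|\nu_\lambda|\le\mathrm e^{c_3\ell},\tag{4.3}$$
*for all real polynomials $q$ of degree at most $K(\kappa,\ell,p,N)/40$.*

*Proof.* Put $j_1=\lceil\ell\bar s_1^2/2\rceil$ and $j_2=\lceil\ell\bar s_1\bar s_2/8\rceil$. Let $Z_1$ be the zeros of $T_{2j_1}$ multiplied by $\bar s_1$, and let $Z_2$ be the zeros of $T_{2j_2}$ multiplied by $\mathrm i\bar s_2$. Define
$$Z=[0,\kappa]\cup\{z\in Z_1\cup Z_2:|z|>4\}.$$
If $Z$ has negative points, then $s_1>4$, so $p>15\ell$, and their number is at most $j_1\le p-1$. If $Z$ has nonreal points, then $s_2>4$, so $N>3\ell$, and at most $j_2\le N-1$ lie in the upper half-plane.

Let $q$ have degree at most $K/40$ and maximum modulus one on $Z\cup\{|z|\le4\}$. By (4.2) on $[0,\kappa]$,
$$|q(z)|\le\exp\big(\ell\bar s_1\sqrt{\bar s_2|z|}/20\big).\tag{4.4}$$
This is at most $2^{j_2}$ for $|z|\le2\bar s_2$. By Cauchy's estimates, the Taylor polynomial $q_2$ of $q$ of degree $j_2$ satisfies $|q-q_2|\le1$ for $|z|\le\bar s_2$. Hence $|q_2|\le2$ on $Z_1\cup Z_2$. By (4.1), $|q_2|\le3$ on $[-\mathrm i\bar s_2,\mathrm i\bar s_2]$, and (4.2) gives
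$$|q_2(z)|\le3\exp(j_2|z|/\bar s_2).\tag{4.5}$$

For $|z|\le2\bar s_1$, this is at most $3\exp(\ell\bar s_1^2/4+2)\le23\cdot2^{j_1}$. So the Taylor polynomial $q_1$ of $q_2$ of degree $j_1$ satisfies $|q_2-q_1|\le23$ for $|z|\le\bar s_1$. Using (4.1) again, we get $|q_1|\le36$ on the cross $\{z:z^4\in[0,\bar s_1^4]\}$. Hence
$$|q_1(z)|\le36\exp\big(j_1|z|^2/(2\bar s_1^2)\big).\tag{4.6}$$

Use (4.6) for $|z|\le\bar s_1$, (4.5) for $\bar s_1\le|z|\le\bar s_2$, and (4.4) for $|z|\ge\bar s_2$. Together they give $|q(z)|\le60\exp(2\ell|z|^2)$ on $\mathbb C$.

Let $\delta=\max_Z|q|$. If $\delta<1$, then $|q|$ attains the value one on $\{|z|\le4\}$. Applying (3.8) with $\mathcal O=\{|z|<5\}$ and $\mathcal I=[0,1]$ yields $1\le\delta^\vartheta(60\mathrm e^{50\ell})^{1-\vartheta}$. Thus in all cases $|q(-1)|\le1\le\mathrm e^{c_3\ell}\delta$, for some $c_3\ge1$.

After translation, every polynomial of the given degree satisfies $|q(0)|\le\mathrm e^{c_3\ell}\max_{1+Z}|q|$. By separation in the dual of the space of real polynomials, $q\mapsto\mathrm e^{-c_3\ell}q(0)$ is a finite convex combination of functionals $q\mapsto\operatorname{Re}(\nu q(\lambda))$, where $|\nu|\le1$, $\lambda\in1+Z$, and $\operatorname{Im}\lambda\ge0$. This is (4.3). ∎

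Next we realize such nodes by SIP problems. A *model problem* is an instance of (1.1) with $\Omega=[0,1]^m$, $f$ a strongly convex quadratic, and $g$ a polynomial affine in $x$, together with a regular solution that has $p$ attainers and all multipliers equal to one.

**LEMMA 4.2.** *Let $m,p\ge1$. Let $E\subset\{|\lambda|\ge1\}$ be a nonempty finite set consisting of positive points, at most $p-1$ negative points, and at most $mp-1$ points of the open first quadrant. Let $\rho\in\mathbb R$, $\sigma_\lambda>0$, and $\gamma_\lambda\in\mathbb C$, with $\gamma_\lambda$ real for real $\lambda$. Put $\bar\lambda=1+\max_E|\lambda|$, and let $\omega_\lambda=9$ for negative $\lambda$ and $\omega_\lambda=1$ otherwise. There are a model problem and a vector $r$, with zero $t$ and $y$ components, such that*
$$\operatorname{cond}(Q)\le\bar\lambda\Big(3+2\sum_E\omega_\lambda|\gamma_\lambda|^2/\sigma_\lambda\Big)\tag{4.7}$$
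*and, for every real polynomial $q$,*
$$r^Tq(Q)r=\rho^2q(1)+\operatorname{Re}\sum_E\big[\sigma_\lambda q(\lambda)+\rho\gamma_\lambda(q(\lambda)-q(1))\big].\tag{4.8}$$
*If $\rho=0$, then also $\|q(Q)r\|^2=\sum_E\sigma_\lambda|q(\lambda)|^2$. If $E$ has no negative point, the same statements hold for $Q^-$.*

*Proof.* We construct a matrix first. For $\lambda>0$, $\lambda=-\mu<0$, and $\lambda=\alpha+\mathrm i\mu$, respectively, take the block
$$M_\lambda=[\lambda],\qquad\begin{bmatrix}1&\beta\\\beta&0\end{bmatrix}\ \text{ with }\beta=\sqrt{\mu^2+\mu},\qquad\begin{bmatrix}\alpha&\mu\\-\mu&\alpha\end{bmatrix}.$$
The first coordinate of each block is a decision variable. The second is a multiplier in the second type and a free coordinate in the third.

Add filler blocks of the second type with $\mu=1$ until there are $p$ multipliers, and let $u_p$ belong to a filler block. Add blocks $[1]$, each on a free coordinate, until there are $mp-1$ free coordinates. The direct sum $M$ has the form in (2.3), with $U=I$, with $A,C$ diagonal and positive definite, and with $B$ of rank $p$. It is normal, and a block of the second type has eigenvalues $-\mu$ and $\mu+1$. Thus $\|M^{-1}\|\le1$ and $\|M\|,\|M-I\|\le\bar\lambda$.

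In each block $M_\lambda$ we choose vectors $r_\lambda,Y_\lambda$ such that $(M_\lambda-I)Y_\lambda$ is supported on the decision variable and
$$\|r_\lambda\|^2=\sigma_\lambda,\qquad r_\lambda^Tq(M_\lambda)Y_\lambda=\operatorname{Re}(\gamma_\lambda q(\lambda)),\qquad\|Y_\lambda\|^2\le\omega_\lambda|\gamma_\lambda|^2/\sigma_\lambda.$$
This is immediate for the first type. For the second, take $r_\lambda$ along the eigenvector $(\mu,-\beta)$ and $Y_\lambda$ along $(1,\beta)$. The cosine between these lines is
$$\frac{\mu^2}{\sqrt{(2\mu^2+\mu)(\mu^2+\mu+1)}}\ge\frac13.$$
For the third, identify $(\xi_1,\xi_2)$ with $\xi_1-\mathrm i\xi_2$, so that $M_\lambda$ is multiplication by $\lambda$. Take $Y_\lambda$ on the required line with length $|\gamma_\lambda|/\sqrt{\sigma_\lambda}$, and rotate $r_\lambda$ so that $\overline{r_\lambda}Y_\lambda=\gamma_\lambda$.

On the filler block of $u_p$, put $Y=(1/\sqrt2,0)$. All other filler components of $Y$, and all filler components of $r$, are zero. Then $X=(M-I)Y$ consists of a vector $X_x$ in the decision variables, an entry one in the row of $u_p$, and zeros. Set
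$$Q=\begin{bmatrix}M&(M-I)Y\\0&1\end{bmatrix}\oplus I_2,\qquad r=((r_\lambda),\rho,0,0).$$
The upper right block of $q(Q)$ is $(q(M)-q(1))Y$. This gives (4.8) and the formula for $\rho=0$. The upper right block of $Q^{-1}$ is $(M^{-1}-I)Y$, so
$$\|Q\|^2\le\bar\lambda^2(1+\|Y\|^2)+1,\qquad\|Q^{-1}\|^2\le2+4\|Y\|^2.$$
Since $\bar\lambda\ge2$, we get $\operatorname{cond}(Q)\le2\bar\lambda(1+\|Y\|^2)$, which implies (4.7). If $E$ has no negative point, the rows negated in $Q^-$ lie in filler blocks. There $r$ vanishes, and no other block depends on those coordinates, so the formulas are unchanged.

It remains to find $f$ and $g$. Choose distinct $v^1,\dots,v^p$ with $v^p_1=1$ and all other coordinates in $(0,1)$. Assign the $mp-1$ free coordinates to these interior coordinates. Write $B_j$ and $D_{ji}$ for the corresponding columns of $B$ and $D$, and $C_{ji}$ for the diagonal entries of $C$. Put
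$$g_j(x,v)=x^TB_j+\sum_{i\text{ free}}\Big(x^TD_{ji}(v_i-v_i^j)-\tfrac12C_{ji}(v_i-v_i^j)^2\Big),$$
and add $(1+x^TX_x)(v_1-1)$ to $g_p$. By Hermite interpolation, there are polynomials $\eta_j$ with $\eta_j(v)=\delta_{ij}+O(\|v-v^i\|^3)$ near each $v^i$. Define
$$f(x)=\tfrac12x^TAx-\sum_jx^TB_j,\qquad g(x,v)=\sum_j\eta_j(v)^2g_j(x,v)-\prod_j\|v-v^j\|^4.$$
On $\Omega$, the function $g(0,\cdot)$ is nonpositive and vanishes only at the $v^j$. At $(0,v^j)$, $g$ agrees with $g_j$ to second order. All coordinates are free except $v_1^p$, for which $\hat v_1^p=2$. Hence $t=y=0$, $x=0$, $u_j=1$ gives a regular solution, and its Jacobian is $Q$. ∎

**THEOREM 4.3.** *There are absolute constants $\kappa_0$ and $c_4$ such that the following hold for all $m,p\ge1$ and $\kappa\ge\kappa_0$.*

(i) *There are a model problem with $\operatorname{cond}(Q)\le\kappa$ and a unit vector $r$, with zero $t$ and $y$ components, such that*
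$$r^TQ^jr=0\qquad\text{for }1\le j\le c_4K(\kappa,1,p,mp).$$
*Thus GMRES leaves the residual $r$ unchanged during these steps.*

(ii) *For every $\epsilon\in(0,1)$, there is a model problem with $\operatorname{cond}(Q)\le\kappa$ and*
$$k_\epsilon(Q)\ge c_4K(\kappa,\log(\mathrm e/\epsilon),p,mp).$$

*Both statements hold for $Q^-$ when the third argument of $K$ is replaced by zero.*

*Proof.* Let $\kappa_0=3(3+162\mathrm e^{2c_3})$ and $\kappa'=\kappa/\kappa_0$.

(i) Apply Lemma 4.1 with parameters $(\kappa',1,p,mp)$, and put $W=\sum|\nu_\lambda|\in[1,\mathrm e^{c_3}]$. In Lemma 4.2 take
$$\rho=1/\sqrt2,\qquad\sigma_\lambda=|\nu_\lambda|/(2W),\qquad\rho\gamma_\lambda=\nu_\lambda-\sigma_\lambda.$$
Since $\operatorname{Re}\sum\nu_\lambda=1$, we have $\operatorname{Re}\sum\rho\gamma_\lambda=\rho^2$. So (4.8) and (4.3) give $r^Tq(Q)r=q(0)$ for degrees up to $K(\kappa',1,p,mp)/40$, and this bound is at least $K(\kappa,1,p,mp)/(40\kappa_0^2)$. Also $|\gamma_\lambda|^2/\sigma_\lambda\le9W|\nu_\lambda|$ and $\bar\lambda\le3\kappa'$. Hence (4.7) gives $\operatorname{cond}(Q)\le\kappa$.

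(ii) Let $\ell=\log(\mathrm e/\epsilon)$. If $\ell\le2c_3+1$, use (i) and the scaling of $K$ in $\ell$. Otherwise apply Lemma 4.1 with parameters $(\kappa',\ell',p,mp)$, where $\ell'=(\ell-1)/(2c_3)\asymp\ell$. Then $W\le\epsilon^{-1/2}$. In Lemma 4.2 take $\rho=\gamma_\lambda=0$ and $\sigma_\lambda=|\nu_\lambda|/W$, so that $\|r\|=1$ and $\operatorname{cond}(Q)\le9\kappa'\le\kappa$. For $q\in\mathcal P_k$ with $k\le K(\kappa',\ell',p,mp)/40$, the Cauchy–Schwarz inequality gives
$$\|q(Q)r\|\ge\sum_E\sigma_\lambda|q(\lambda)|\ge1/W>\epsilon.$$

For $Q^-$, use Lemma 4.1 with third parameter zero, so that $E$ has no negative point. ∎

Theorems 3.5 and 4.3 prove (1.2). They also determine the restart length.

**COROLLARY 4.4.** *Let $\kappa\ge\kappa_0$. Consider all regular solutions with given $m$ and $p$, multipliers in $[1/2,2]$, and $\operatorname{cond}(Q)\le\kappa$. The least $\tilde m$ for which GMRES($\tilde m$) converges for all these $Q$ and all right-hand sides satisfies*
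$$\tilde m\asymp\min\{\kappa^{1/2}m^{1/2}p^{3/4},\ \kappa p^{1/2},\ \kappa^2\}.$$
*For $Q^-$ the corresponding order is $\min\{(\kappa mp)^{1/2},\kappa\}$.*

*Proof.* Above a constant multiple of the stated order, every cycle at least halves the residual, by Theorem 3.5. Below another constant multiple, the vector in Theorem 4.3(i) is unchanged by every cycle. ∎

Stagnation at $Q$ also affects the systems (2.2) that the algorithm forms.

**COROLLARY 4.5.** *Let $Q$ and $r\neq0$ come from Lemma 4.2, with $r^TQ^jr=0$ for $1\le j\le\tilde m$. For every integer $i\geq1$, Algorithm 2.1 of [13] has admissible starting data $(\bar t,w^0)$, with $w^0$ arbitrarily close to $w^*$, for which $i$ cycles of GMRES($\tilde m$) do not halve the residual of the first Newton system.*

*Proof.* Take $\bar t=\tau^2$ and $w^0=w^*-\tau Q^{-1}r+\tau^2e_t$. For small $\tau>0$ these data are admissible, since $t^0=\bar t$, $u^0>0$, and $y^0=0$. As $\tau\to0$, the matrix in (2.2) tends to $Q$, and the right-hand side divided by $\tau$ tends to $r$.

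The vectors $Qr,\dots,Q^{\tilde m}r$ are independent. Otherwise invertibility of $Q$ would place $r$ in their span, to which it is orthogonal. Hence the residual after one cycle depends continuously on the matrix and right-hand side near $(Q,r)$, and equals $r$ there. The same then holds after $i$ cycles. ∎

### 4.2. An explicit test problem.

The constants in Theorem 4.3 are too crude to say anything about restart length 20, so we treat that case directly.

**PROPOSITION 4.6.** *There is a model problem with $n=18$, $m=1$, $p=7$, and $\operatorname{cond}(Q)<48$, and a unit vector $r$, such that $r^TQ^jr=0$ for $1\le j\le23$.*

*Proof.* Let $\mathcal J=\{1,3,4,5,6,7\}$ and $\delta\ge0$. Lagrange interpolation at the 24 nodes $\pm j$ and $\delta\pm\mathrm ij$, $j\in\mathcal J$, gives
$$q(0)=\nu_1q(1)+\operatorname{Re}\sum_E\nu_\lambda q(\lambda)$$
for real $q$ of degree at most 23. Here $E$ consists of the nodes other than 1 in the closed upper half-plane. Put
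$$\sigma_\lambda=|\nu_\lambda|,\qquad\rho^2=\nu_1+\sum_E(\operatorname{Re}\nu_\lambda-|\nu_\lambda|),\qquad\rho\gamma_\lambda=\nu_\lambda-|\nu_\lambda|.$$
Provided $\rho^2>0$, the right side of (4.8) equals $q(0)$.

At $\delta=0$, symmetry under $z\mapsto\mathrm iz$ gives $\nu_{\pm j}=\tau_j/4$ and $\nu_{\mathrm ij}=\tau_j/2$, where
$$\tau_j=\prod_{l\in\mathcal J\setminus\{j\}}\frac{l^4}{l^4-j^4}.$$
We have $\tau_1>1$. The negative values are $\tau_3,\tau_5,\tau_7$, with moduli below $0.0232$, $0.0005$, and $10^{-6}$. The sum $W_-$ of these moduli is less than $1/40$. Therefore
$$\rho^2=\tau_1/4-2W_->1/5,\qquad\sum_E\omega_\lambda|\gamma_\lambda|^2/\sigma_\lambda=12W_-/\rho^2<3/2.$$
Since $\bar\lambda=8$, the right side of (4.7) is less than 48.

These strict inequalities persist for small $\delta>0$, where Lemma 4.2 applies. There are five positive, six negative, and six nonreal nodes, and one filler block. So $n=18$. ∎

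Corollary 4.5 applies to this problem for both restart lengths used in [13].

## 5. Comments.

For bounded conditioning and multipliers of order one, the number of unrestarted GMRES steps needed for a given relative residual near a regular solution is bounded independently of $n$. This supports the approach of [13]. That paper also asks about high-dimensional index sets. At fixed $\kappa$ and $p$, the worst-case count grows at most like $\sqrt m$. The cost of evaluating $G$ is a separate matter.

Many attainers are more harmful. When $p\ge\kappa^2\ell$, the worst-case count is of order $\kappa^2\ell$, the same as the classical bound for steepest descent on the squared linear residual. At a fixed tolerance, the order (1.2) is below the order $\kappa$ of conjugate gradients on the normal equations only when $mp^{3/2}\lesssim\kappa$. Replacing $\mathbf g$ by $-\mathbf g$ removes this disadvantage at no extra work per step.

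Our lower bounds concern worst-case right-hand sides and unpreconditioned GMRES. They do not show that the outer iteration fails from typical starting points. They also do not cover the SSOR preconditioner tried in [13], and we do not know the sharp count in that case.

## REFERENCES

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[3] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] H. Chen and C. Greif, *GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin*, arXiv:2505.07156, 2025.

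[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[8] H. Ehlich and K. Zeller, *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z., 86 (1964), pp. 41–44.

[9] I. Gohberg, P. Lancaster, and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, 2005.

[10] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[11] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[12] N. M. Nachtigal, S. C. Reddy, and L. N. Trefethen, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 778–795.

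[13] Q. Ni, C. Ling, L. Qi, and K. L. Teo, *A truncated projected Newton-type algorithm for large-scale semi-infinite programming*, SIAM J. Optim., 16 (2006), pp. 1137–1154.

[14] L. Qi, C. Ling, X. Tong, and G. Zhou, *A smoothing projected Newton-type algorithm for semi-infinite programming*, Comput. Optim. Appl., 42 (2009), pp. 1–30.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[16] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.
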